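# How non-monotonic can budget constrained feature selection be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection is called non-monotonic when a feature chosen under one budget may be discarded under a larger one. The multiple kernel learning method of Yang, Xu, Lyu and King was designed to have this property. However, its scores are tied whenever the relaxed solution is fractional, so a discarded feature may reflect only how a tie was broken. We ask how much non-monotonicity the scores themselves can force. The answer depends on the number of features $d$ and on the curvature $\mu$ of the loss. If $\mu\ge d/8$, one fixed ranking supplies a valid output of the method at every budget. This can fail when $\mu\le(d-5)/8$. For $1\ll\mu\ll d$, the number of features selected at one budget that must later be discarded is asymptotic to $d/(8\mu)$ in the worst case. We also bound the total number of strict reversals, with matching constructions, and show that every sequence of subsets can occur when $\mu\le 1/(8d^2)$. The threshold $d/8$ holds as well for the Boolean relaxation of sparse ridge regression.

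*Keywords:* Feature selection; Multiple kernel learning; Budget constraint; Non-monotonic; Solution path

## 1. Introduction

Many learning tasks allow only $m$ of the $d$ available features to be used. Ranking the features and keeping the first $m$ gives subsets that are nested in $m$, whereas the best subsets need not be nested (Cover & Van Campenhout, 1977). Xu, Jin, Ye, Lyu, and King (2009) and Yang, Xu, Lyu, and King (2015) call a method with nested outputs **monotonic**. Their alternative, NMMKL, relaxes the choice of $m$ features for a support vector machine (SVM) to a multiple kernel learning problem. It scores the features by the dual solution and keeps the $m$ highest scores.

Since the scores depend on $m$, the outputs need not be nested. But all features with a fractional kernel weight receive the same score, and the rounding analysis of Yang et al. (2015) permits any choice among them. Non-monotonicity caused by this choice says nothing about the data. The following definition sets it aside.

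**Definition 1** (*Forced Non-Monotonicity*). An *output* at budget $m$ is any set of $m$ features with the largest scores. The *forced turnover* is

$$\Delta=\min_{\mathcal S_1,\dots,\mathcal S_d}\ \max_k\ \Big|\mathcal S_k\setminus\bigcap_{m\ge k}\mathcal S_m\Big|,$$

where $\mathcal S_m$ ranges over the outputs at budget $m$. A feature is *accepted* at a budget if it belongs to every output, and *rejected* if it belongs to none. A *reversal* is a triple $(i,k,m)$ with $k<m$ such that feature $i$ is accepted at $k$, rejected at $m$, and neither in between. The number of reversals is denoted by $R$.

Thus $\Delta=0$ exactly when the prefixes of a single ranking are outputs at all budgets.

The relaxation behind NMMKL is also known as $k$-support norm regularization (Argyriou, Foygel, & Srebro, 2012), the Boolean relaxation (Pilanci, Wainwright, & El Ghaoui, 2015), and a perspective relaxation (Dong, Chen, & Linderoth, 2015; Xie & Deng, 2020). These works, and the rank-dependent bounds of Askari, d'Aspremont, and El Ghaoui (2021) and Yi and Li (2026), treat one budget at a time.

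Dependence on the budget has mainly been studied for the lasso. Its path is monotone under sign or dominance conditions on inverse Gram matrices (Duan, Soussen, Brie, Idier, & Wang, 2011; Efron, Hastie, Johnstone, & Tibshirani, 2004; Hastie, Taylor, Tibshirani, & Walther, 2007), and in general it can have exponentially many pieces (Mairal & Yu, 2012). Berthier (2025) uses the downward movement of the lasso path as a parameter in an error bound. To our knowledge, the quantities in Definition 1 have not been studied.

In this paper, we bound them using only a smallest eigenvalue, the **curvature** $\mu$, with no condition on the pattern of correlations. Table 1 lists the resulting thresholds. We also determine how the worst-case values of $\Delta$ and $R$ grow below these thresholds.

**Table 1.** Thresholds for datasets with $d$ features and curvature at least $\mu$.

| Behavior | Impossible if | Possible if |
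|---|---|---|
| $\Delta\ge1$ | $\mu\ge d/8$ | $\mu\le(d-5)/8$ |
| $R\ge1$ | $\mu\ge(\sqrt d-1)/2$ | $\mu\le(\sqrt d-2)/2$ |
| Realizing every sequence of subsets without ties | $\mu\ge3/d^2$, $d$ large | $\mu\le1/(8d^2)$ |

Sections 2 and 3 prove the upper bounds for classification and regression. Sections 4 and 5 construct matching datasets. Section 6 concludes.

## 2. Forced non-monotonicity in multiple kernel learning

In this section, we first derive an inequality that the relaxed solution obeys as the budget grows. We then bound the decrease of the kernel weights, and finally convert this bound into a rule for breaking ties.

Let $(\mathbf z_j,y_j)\in\mathbb R^d\times\{\pm1\}$, $j=1,\dots,N$, be the examples, and fix $\tau,C>0$. Put $\mathcal D=\{\alpha\in[0,C]^N:\alpha^\top\mathbf y=0\}$ and

$$\mathbf u=\sum_j\alpha_jy_j\mathbf z_j,\qquad \Phi(\mathbf p,\alpha)=2\alpha^\top\mathbf 1-\tau\alpha^\top\alpha-\sum_ip_iu_i^2. \tag{1}$$

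With $\omega(\mathbf p)=\max_{\alpha\in\mathcal D}\Phi(\mathbf p,\alpha)$, the relaxed problem is

$$\min_{\mathbf p\in[0,1]^d}\ \omega(\mathbf p)\quad\text{s.t. }\mathbf 1^\top\mathbf p=m. \tag{2}$$

We allow real $m$ here. Since $\Phi$ is linear in $\mathbf p$ and strictly concave in $\alpha$, saddle points exist and share the same $\alpha$. NMMKL gives feature $i$ the score $u_i^2$ computed from this $\alpha$.

Write $\mathbf w=\mathbf p\circ\mathbf u$ for the element-wise product, $\mathbf 1_{\mathcal S}$ for the indicator vector of $\mathcal S$, and $\operatorname{clip}$ for projection onto $[0,C]$. By the KKT conditions, $(\mathbf p,\alpha)$ is a saddle point for the budget $\mathbf 1^\top\mathbf p$ if and only if there are a bias $b$ and a *threshold* $a\ge0$ with

$$\alpha_j=\operatorname{clip}\Big(\frac{1-y_j(\mathbf w^\top\mathbf z_j+b)}{\tau}\Big),\qquad\alpha^\top\mathbf y=0, \tag{3}$$

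$$p_i>0\Rightarrow|u_i|\ge a,\qquad p_i<1\Rightarrow|u_i|\le a. \tag{4}$$

Let $\mathcal J=\{j:0<\alpha_j<C\}$ be the set of free support vectors. The problem has *curvature at least* $\mu>0$ if, at every real budget in $[1,d]$,

$$\sum_{j\in\mathcal J}(\mathbf v^\top\mathbf z_j+c)^2\ge\mu\tau\|\mathbf v\|^2\qquad\text{for all }\mathbf v\in\mathbb R^d,\ c\in\mathbb R. \tag{5}$$

That is, the scatter matrix of the free support vectors has smallest eigenvalue at least $\mu\tau$. We assume this throughout the section.

Let $\mathcal I$ be the support of the weight vector of the SVM trained on all features, and let $s=|\mathcal I|$. A solution of Eqs. (3)–(4) with $a=0$ has $\mathbf w=\mathbf u$, so it is this SVM and $\mathbf p\ge\mathbf 1_{\mathcal I}$. Conversely, every $\mathbf p\ge\mathbf 1_{\mathcal I}$ gives a solution with $a=0$, and $\mathbf 1_{\mathcal I}$ also gives one for every small $a>0$.

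For each integer budget $m$, fix a solution $\mathbf p^m$ with threshold $a_m$. For $m\ge s$ we use indicators of nested sets containing $\mathcal I$, and we take $a_s>0$. Then $a_m>0$ for $m\le s$, and no kernel weight decreases after budget $s$. The results below are trivial for $s\le1$, so we assume $s\ge2$. By Eq. (4), every set $\mathcal S$ with

$$\{i:p_i^m=1\}\subseteq\mathcal S\subseteq\{i:p_i^m>0\},\qquad|\mathcal S|=m, \tag{6}$$

is an output at budget $m$.

**Lemma 1.** *We have $a_1\ge\dots\ge a_s$. On $[a_s,a_1]$, the vector $\mathbf w$ is a continuous piecewise affine function of $a$, and $p_i=\min\{1,|w_i|/a\}$. Except at finitely many points, the derivatives $\delta_i=-\mathrm d|w_i|/\mathrm da$ satisfy*

$$\sum_{i:\,p_i=1}(1+\mu)\delta_i^2+\sum_{i:\,p_i<1}(\mu\delta_i^2-\delta_i)\le0. \tag{7}$$

**Proof.** For fixed $a$, Eqs. (3)–(4) describe the saddle points of $\Phi+a^2\mathbf 1^\top\mathbf p$ on $[0,1]^d\times\mathcal D$. These exist and share the same $\alpha$, and their $\mathbf p$ minimize $\omega(\mathbf p)+a^2\mathbf 1^\top\mathbf p$. Comparing minimizers for two thresholds gives $(a^2-a'^2)\mathbf 1^\top(\mathbf p-\mathbf p')\le0$. Hence the $a_m$ are nonincreasing, and each $a\le a_1$ has a solution with budget at least one. Thus Eq. (5) applies, and the equations (3) with $j\in\mathcal J$ determine $\mathbf w$ and $b$.

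For $a>0$, Eq. (4) and $\mathbf w=\mathbf p\circ\mathbf u$ amount to $p_i=\min\{1,|w_i|/a\}$ together with

$$u_i=w_i\ \text{ if }|w_i|\ge a,\qquad u_i=a\operatorname{sgn}w_i\ \text{ if }0<|w_i|<a,\qquad|u_i|\le a\ \text{ if }w_i=0.$$

The graph of the single-valued map $a\mapsto(\alpha,\mathbf w,b)$ is therefore a finite union of closed polyhedra. So the map is continuous and piecewise affine.

Subdivide into finitely many open intervals on which the map is affine and $\mathcal J$, the signs of the $w_i$, and the three cases are constant. Let a dot denote $-\mathrm d/\mathrm da$. Since $\dot\alpha^\top\mathbf y=0$ and $\dot\alpha_j=0$ outside $\mathcal J$,

$$\dot{\mathbf w}^\top\dot{\mathbf u}=\sum_j\dot\alpha_jy_j(\dot{\mathbf w}^\top\mathbf z_j+\dot b)=-\frac1\tau\sum_{j\in\mathcal J}(\dot{\mathbf w}^\top\mathbf z_j+\dot b)^2\le-\mu\sum_i\delta_i^2.$$

Finally, $\dot w_i\dot u_i$ equals $\delta_i^2$ if $p_i=1$ and $-\delta_i$ otherwise. ∎

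**Remark.** Piecewise affine paths are standard (Rosset & Zhu, 2007), as is bounding the speed of the lasso path by a smallest singular value (Li & Singer, 2018). The sharp constants below come from keeping the sign of the linear term in Eq. (7).

We measure the decrease of the kernel weights in two ways. The weight held at budget $k$ and later withdrawn is

$$W_k=\sum_i\Big(p_i^k-\min_{m\ge k}p_i^m\Big).$$

Next, let $m_i^+$ be the first integer budget with $p_i^m=1$. An *excursion* of feature $i$ is a maximal interval of integer budgets after $m_i^+$ on which $p_i^m<1$. Its *depth* is the largest value of $1-p_i^m$ on it. Let $E$ be the total depth of all excursions of all features, and put

$$\rho(\mu)=\frac{\phi-1+e^{-\phi}}{2(\sinh\phi-\phi)},\qquad\phi=4\operatorname{arsinh}\sqrt\mu. \tag{8}$$

Note that $\rho(\mu)\sim3/(8\sqrt\mu)$ as $\mu\to0$, and $\rho(\mu)\sim(\ln\mu)/(8\mu^2)$ as $\mu\to\infty$.

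**Theorem 1.** *We have $W_k<d/(8\mu)$ for every $k$, and $E\le\rho(\mu)d$. If $d\le(2\mu+1)^2$, then $E=0$.*

Appendix A contains the proof.

**Corollary 1.** *We have $R\le\rho(\mu)d$. If $d\le(2\mu+1)^2$, then $R=0$.*

**Proof.** If $p_i^m<1$, at least $m$ other features have positive weight, so some set in Eq. (6) omits $i$. If $p_i^m>0$, fewer than $m$ other features have weight one, so some such set contains $i$. Hence accepted features have weight one and rejected features have weight zero. Distinct reversals therefore end in distinct excursions of depth one, and $R\le E$. ∎

The absence of reversals does not make the outputs nested, because an entire group of tied features may later be rejected. Algorithm 1 breaks the ties at all budgets jointly. Its inner loop is an analogue of the farthest-in-future paging rule of Belady (1966).

---

**Algorithm 1** Tie-breaking with small turnover

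**Input:** $\mathbf p^1,\dots,\mathbf p^d$.

**Procedure:**

1. Let $m_i^-$ be the last budget $m<m_i^+$ with $p_i^m=0$, or $0$ if there is none. Put $n_m=\sum_{i:\,m_i^+>m}(1-p_i^m)$.
2. Find a smallest family $\mathcal O$ of excursions that includes all those of depth one and covers each budget $m$ at least $d-m-\lceil n_m\rceil$ times.
3. Set $\mathcal H_d=\emptyset$. For $m=d-1,\dots,1$, start from $\mathcal H_m=\mathcal H_{m+1}\cup\{i:m_i^-=m\}$. While $|\mathcal H_m|<n_m$, add a new feature with $m_i^+>m$, choosing one with the largest $m_i^-$.
4. Let $\mathcal G_m$ consist of $\mathcal H_m$ and the features with an excursion in $\mathcal O$ that contains $m$. Form $\mathcal S_m$ by deleting from the full feature set $d-m$ members of $\mathcal G_m$, including all features with $p_i^m=0$.

---

**Theorem 2.** *Algorithm 1 is well defined, and each $\mathcal S_m$ is an output at budget $m$. These outputs show that*

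$$\Delta<\frac d{8\mu}\quad\text{if }d\le(2\mu+1)^2,\qquad\qquad\Delta<\frac d{8\mu}+\rho(\mu)d+1\quad\text{in general.}$$

Appendix B contains the proof. Since $8\mu\le(2\mu+1)^2$, we obtain the following corollary.

**Corollary 2.** *If $\mu\ge d/8$, there is one ranking of the features whose first $m$ entries are an output of NMMKL for every $m$.*

**Remark.** Condition (5) requires $N>d$, but the result has a version for high-dimensional data. Suppose that in every solution with budget in $[1,m_0]$, where $m_0$ is an integer, at most $n<d$ features have $|u_i|\ge a$. Suppose also that Eq. (5) holds for $\mathbf v$ supported on these features. Then $\mu\ge n/8$ suffices for nested outputs up to budget $m_0$. The proof is the same: stop the path at $m_0$, omit the features with $w_i=0$ from the sum in Eq. (12) below, and continue the $\mathbf p^m$ along the segment from $\mathbf p^{m_0}$ to $\mathbf 1$.

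## 3. Forced non-monotonicity for regression

In this section, we use the squared loss, because the $\varepsilon$-insensitive loss of Yang et al. (2015) has no quadratic part. Let $\mathbf X\in\mathbb R^{d\times N}$ and $\mathbf y\in\mathbb R^N$. In Eq. (1), take $\mathcal D=\mathbb R^N$ and $\mathbf u=\mathbf X\alpha$, and replace $\alpha^\top\mathbf 1$ by $\alpha^\top\mathbf y$. Then $\tau\omega(\mathbf 1_{\mathcal S})$ is the minimum of $\|\mathbf y-\mathbf X^\top\mathbf w\|^2+\tau\|\mathbf w\|^2$ over $\mathbf w$ supported on $\mathcal S$, and Eq. (2) is the Boolean relaxation of sparse ridge regression.

Eq. (3) becomes $\alpha=(\mathbf y-\mathbf X^\top\mathbf w)/\tau$. Curvature at least $\mu$ now means $\mathbf X\mathbf X^\top\succeq\mu\tau\mathbf I$, so any two solutions satisfy

$$(\mathbf w-\mathbf w')^\top(\mathbf u-\mathbf u')+\mu\|\mathbf w-\mathbf w'\|^2\le0. \tag{9}$$

Again $\alpha$ determines $\mathbf w$, and Eq. (9) gives $\dot{\mathbf w}^\top\dot{\mathbf u}\le-\mu\|\dot{\mathbf w}\|^2$. These were the only uses of curvature in Lemma 1, so all results of Section 2 remain valid. For standardized features with sample correlation matrix $\widehat\Sigma\succ0$, Corollary 2 applies as soon as

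$$N\ge\frac{\tau d}{8\lambda_{\min}(\widehat\Sigma)}.$$

An output is unique exactly when there is a strict gap after the $m$th score. This gap is the certificate of optimality in Pilanci et al. (2015). Certified subsets obey a further restriction, which does not involve $d$.

**Theorem 3.** *Let $\mathcal S$ and $\mathcal T$ be the unique outputs at two budgets, with $|\mathcal S|<|\mathcal T|$. If $r=|\mathcal S\setminus\mathcal T|\ge1$ and $t=|\mathcal T\setminus\mathcal S|$, then*

$$r+t>2(1+\mu)\sqrt{rt}. \tag{10}$$

*In particular, unique outputs at consecutive budgets are nested if $\mu\ge3/(2\sqrt2)-1\approx0.061$.*

**Proof.** By uniqueness, $\mathbf w=\mathbf 1_{\mathcal S}\circ\mathbf u$ and $\mathbf w'=\mathbf 1_{\mathcal T}\circ\mathbf u'$. Let $x>0$ be the mean of $|u_i|$ on $\mathcal S\setminus\mathcal T$, and $x'>0$ the mean of $|u_i'|$ on $\mathcal T\setminus\mathcal S$. The strict gaps give $|u_i'|<x'$ on the first set and $|u_i|<x$ on the second. The remaining coordinates contribute nonnegative terms to Eq. (9). Hence

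$$0>(1+\mu)(rx^2+tx'^2)-(r+t)xx'\ge\big(2(1+\mu)\sqrt{rt}-r-t\big)xx'.$$

For consecutive budgets, $t=r+1$, and $(r+t)/(2\sqrt{rt})$ is largest at $r=1$. ∎

## 4. Worst-case datasets for classification

Let $\Delta^*(d,\mu)$ and $R^*(d,\mu)$ be the largest values of $\Delta$ and $R$ over all classification problems with $d$ features and curvature at least $\mu$, with any $N$, $\tau$ and $C$.

Call $(\mathbf w,\mathbf u)$ a *state of budget $m$* if $\mathbf w=\mathbf p\circ\mathbf u$ for some $\mathbf p\in[0,1]^d$ with $\mathbf 1^\top\mathbf p=m$ that satisfies Eq. (4) for some threshold. The following lemma turns a list of states into a dataset.

**Lemma 2.** *Let $(\mathbf w_l,\mathbf u_l)$, $l=1,\dots,K$, be states. Put $\mathbf w_0=\mathbf 0$, $\mathbf f_l=\mathbf u_l+\mu\mathbf w_l$ and $\gamma_j=\mathbf f_j-\mathbf f_{j+1}$. Suppose that every nonzero $\gamma_j$, $1\le j<K$, satisfies*

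$$\gamma_j^\top(\mathbf w_{l'}-\mathbf w_l)>0\qquad\text{for all }0\le l\le j<l'\le K. \tag{11}$$

*Then some classification problem with curvature at least $\mu$ has each of these states as its solution at the corresponding budget.*

Appendix C contains the proof.

### 4.1. Two groups of features

**Theorem 4.** *We have $\Delta^*(d,\mu)\ge\lfloor(d-1)/(8\mu+4)\rfloor$. If $d\ge(2\mu+2)^2$, then $R^*(d,\mu)\ge1$.*

**Proof.** Split the features into groups $\mathcal U$ and $\mathcal V$ of sizes $r$ and $t$. Let $1\le k\le r$ and $k<t$. Put $\beta=1+\mu$ and $c=(t+k)/(2\beta t)<1$. For small $\epsilon>0$,

$$(\mathbf w_1,\mathbf u_1)=\Big(\frac kr\mathbf 1_{\mathcal U},\ \mathbf 1-\epsilon\mathbf 1_{\mathcal V}\Big),\qquad(\mathbf w_2,\mathbf u_2)=\big(c\mathbf 1_{\mathcal V},\ c\mathbf 1-\epsilon\mathbf 1_{\mathcal U}\big)$$

are states of budgets $k$ and $t$. Every output of the first lies in $\mathcal U$, and the only output of the second is $\mathcal V$. Any dataset with these states therefore has $\Delta\ge k$.

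At $\epsilon=0$ we have $\gamma_1^\top\mathbf w_1>0$ and

$$\gamma_1^\top(\mathbf w_2-\mathbf w_1)=(1-c)(ct-k)-\mu c^2t-\frac{\mu k^2}r=\frac{(t+k)^2}{4\beta t}-k-\frac{\mu k^2}r.$$

So Lemma 2 applies for small $\epsilon$ whenever the last expression is positive.

For the first claim, take $k=\lfloor(d-1)/(8\mu+4)\rfloor$, which we may assume positive, and $r=\lceil2\beta k\rceil$. Then $t=d-r>(6\mu+2)k$, and

$$\frac{(t+k)^2}t>t+2k>4\beta k+2\mu k\ge4\beta\Big(k+\frac{\mu k^2}r\Big).$$

For the second claim, take $k=r=1$. The condition becomes $d^2>4\beta^2(d-1)$, which holds. The single feature in $\mathcal U$ is accepted at budget $1$ and rejected at budget $d-1$. ∎

Theorems 2 and 4, together with $\rho(\mu)=o(1/\mu)$, give the sharp constant.

**Corollary 3.** *If $\mu\to\infty$ and $d/\mu\to\infty$, then $\Delta^*(d,\mu)\sim d/(8\mu)$.*

### 4.2. Arbitrary sequences and repeated reversals

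**Theorem 5.** *Let $\mu\le1/(8d^2)$. For any sets $\mathcal S_1,\dots,\mathcal S_d\subseteq\{1,\dots,d\}$ with $|\mathcal S_m|=m$, there is a problem with curvature at least $\mu$ whose unique output at each budget $m$ is $\mathcal S_m$. For large $d$, this statement fails with $\mu=3/d^2$.*

**Proof.** Take the states $\mathbf w_l=l^{-1/2}\mathbf 1_{\mathcal S_l}$ and $\mathbf u_l=l^{-1/2}\mathbf 1-\epsilon(\mathbf 1-\mathbf 1_{\mathcal S_l})$. We have $\mathbf 1^\top\mathbf w_l=\sqrt l$, and any two of $\mathbf w_0,\dots,\mathbf w_d$ are at distance at most $\sqrt2$. At $\epsilon=0$, the left side of Eq. (11) is therefore at least

$$\Big(\frac1{\sqrt j}-\frac1{\sqrt{j+1}}\Big)\big(\sqrt{j+1}-\sqrt j\big)-2\mu>\frac1{4d^2}-2\mu\ge0.$$

Lemma 2 applies for small $\epsilon>0$.

For the converse, consider the *alternating sequence*, which takes the first $m$ features for odd $m$ and the last $m$ for even $m$. It has $\sum_{m=1}^{d-1}\min\{m,d-1-m\}=\lfloor(d-1)^2/4\rfloor$ reversals. For $\mu=3/d^2$, Corollary 1 allows only $(\sqrt3/8+o(1))d^2$. ∎

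**Theorem 6.** *If $d\ge76\lceil1+\mu\rceil^2$, then, with absolute implied constants,*

$$R^*(d,\mu)=\Theta\big(\min\{d^2,\ \rho(\mu)d\}\big).$$

**Proof.** The upper bound follows from Corollary 1 and $R\le d^2$. For the lower bound we distinguish two cases.

First, let $\mu\le1/72$ and $n=\min\{d,\lfloor(8\mu)^{-1/2}\rfloor\}\ge3$. Let $(\mathbf w_l,\mathbf u_l)$ be the states from Theorem 5 for the alternating sequence on $n$ features. Form $\lfloor d/n\rfloor$ blocks of $n$ features, and set all leftover coordinates to zero. For each pair $(q,l)$, in lexicographic order, define a state whose restriction to block $q'$ is

$$\lambda^{q'}(\mathbf w_n,\mathbf u_n)\ \text{ if }q'<q,\qquad\lambda^q(\mathbf w_l,\mathbf u_l)\ \text{ if }q'=q,\qquad\lambda^{q'}(\mathbf 0,\mathbf f_1)\ \text{ if }q'>q.$$

For small $\lambda>0$, this is a state of budget $(q-1)n+l$ with a unique output. The step from $(q,n)$ to $(q+1,1)$ has $\gamma=\mathbf 0$. Every other $\gamma$ is supported on one block, where Eq. (11) is already known. Hence

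$$R^*\ge\lfloor d/n\rfloor\lfloor(n-1)^2/4\rfloor=\Omega\big(\min\{d^2,\ d/\sqrt\mu\}\big).$$

Second, let $\mu>1/72$. Put $B=\lceil1+\mu\rceil$, $r=\lfloor d/(76B^2)\rfloor$, $\sigma=25Br$ and $K=\lfloor\log_2(1+3B)\rfloor$. Take disjoint groups $\mathcal U$ and $\mathcal V$ of sizes $r$ and $3B\sigma$. Let $\chi_l$ be $1$ for odd $l$ and $0$ for even $l$, and set

$$\mathbf w_l=\frac{1-2^{-l}}{3B}\mathbf 1_{\mathcal V}+2^{1-l}\chi_l\mathbf 1_{\mathcal U},\qquad\mathbf u_l=2^{-l}\mathbf 1_{\mathcal V}+2^{1-l}\chi_l\mathbf 1_{\mathcal U}.$$

For $1\le l\le K$ these are states with thresholds $2^{-l}$ and increasing integer budgets $(2^l-1)\sigma+\chi_lr$. The formula also gives $\mathbf w_0=\mathbf 0$.

The entries of $\gamma_j$ are at least $2^{-j}/3$ on $\mathcal V$, and at most $2^{1-j}B$ in absolute value on $\mathcal U$. For $l<l'$, the entries of $\mathbf w_{l'}-\mathbf w_l$ on $\mathcal V$ are positive with sum at least $2^{-l}\sigma/2$, and those on $\mathcal U$ are at most $2^{1-l}$ in absolute value. Thus

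$$\gamma_j^\top(\mathbf w_{l'}-\mathbf w_l)\ge2^{-j-l}(\sigma/6-4Br)>0,$$

and Lemma 2 applies. The group $\mathcal U$ is accepted for odd $l$ and rejected for even $l$. Therefore

$$R^*\ge r\lfloor K/2\rfloor=\Omega\Big(\frac{d\log(2+\mu)}{(1+\mu)^2}\Big)=\Omega(\rho(\mu)d).\qquad∎$$

## 5. Worst-case datasets for regression

The construction with two groups can also be realized by the squared loss.

**Theorem 7.** *Theorem 4 and Corollary 3 hold for regression. Moreover, if $|\mathcal S|<|\mathcal T|$, $\mathcal S\not\subseteq\mathcal T$ and Eq. (10) holds, then $\mathcal S$ and $\mathcal T$ are unique outputs of some regression problem with curvature at least $\mu$.*

**Proof.** Given two states with $\gamma_1^\top(\mathbf w_2-\mathbf w_1)>0$, put

$$\mathbf H=\mu\mathbf I+\frac{\gamma_1\gamma_1^\top}{\gamma_1^\top(\mathbf w_2-\mathbf w_1)},\qquad\mathbf X=\mathbf H^{1/2},\qquad\mathbf y=\mathbf H^{-1/2}(\mathbf u_1+\mathbf H\mathbf w_1),\qquad\tau=1.$$

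Then $\mathbf H\succeq\mu\mathbf I$ and $\mathbf H(\mathbf w_2-\mathbf w_1)=\mathbf u_1-\mathbf u_2$. Hence $\mathbf X(\mathbf y-\mathbf X^\top\mathbf w_l)=\mathbf u_l$ for $l=1,2$. This replaces Lemma 2 in the proof of Theorem 4.

For the last claim, use that proof with $\mathcal U=\mathcal S\setminus\mathcal T$, $\mathcal V=\mathcal T\setminus\mathcal S$ and $k=r$. Its positivity condition is then exactly Eq. (10). Extend both states by $w_i=u_i=2$ on $\mathcal S\cap\mathcal T$ and $w_i=u_i=0$ outside $\mathcal S\cup\mathcal T$. The vector $\gamma_1$ vanishes on the new coordinates, so the condition is unchanged. ∎

**Remark.** Large curvature does not make the *best* subsets nested. Take $\mathbf y=(1,0,0)$ and the linearly independent features $(1,1,0)$, $(1,-1,0)$ and $(2,0,1)$. Their individual residual sums of squares are $1/2$, $1/2$ and $1/5$, and $\{1,2\}$ is the only pair that fits $\mathbf y$ exactly. For all small $\tau$, the best subsets are therefore $\{3\}$ and $\{1,2\}$, while the curvature tends to infinity as $\tau\to0$. The restrictions proved here come from the relaxation.

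## 6. Conclusion

We have determined how much non-monotonicity the multiple kernel learning relaxation can force. Once the curvature reaches $d/8$, its scores are consistent with a single ranking, and this threshold is correct to within $5/8$. Strict reversals disappear much earlier, near $\sqrt d/2$. Realizing every sequence of subsets is possible only at curvature $O(d^{-2})$.

Two questions remain open. We have shown that $\rho(\mu)$ has the right order, but not that its constant is optimal. It would also be useful to find the corresponding thresholds for the stronger semidefinite relaxation of Dong et al. (2015).

## Appendix A. Proof of Theorem 1

**Proof.** We work on the intervals from Lemma 1, where a dot denotes $-\mathrm d/\mathrm da$. Define

$$c_i=\mu\Big(\delta_i-\frac1{2\mu}\Big)^2\ \text{ if }p_i<1,\qquad c_i=(1+\mu)\delta_i^2+\frac1{4\mu}\ \text{ if }p_i=1.$$

These numbers are nonnegative, and Eq. (7) states that

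$$\sum_ic_i\le\frac d{4\mu}. \tag{12}$$

*Withdrawn weight.* Put $\zeta_i=|w_i|+\mu(|w_i|-a)_+$. If $p_i<1$, then $\dot\zeta_i=\delta_i$ and

$$c_i+2\dot\zeta_i=\mu\Big(\delta_i+\frac1{2\mu}\Big)^2\ge0.$$

If $p_i=1$, then $\dot\zeta_i=(1+\mu)\delta_i+\mu$ and

$$c_i+2\dot\zeta_i=(1+\mu)(\delta_i+1)^2+\frac{(2\mu-1)^2}{4\mu}\ge0.$$

No weight decreases after budget $s$, so it suffices to consider $k<m\le s$ with $p_i^m<p_i^k$. Then $\zeta_i(a_k)\ge a_kp_i^k$ and $\zeta_i(a_m)=a_mp_i^m\le a_kp_i^m$. Therefore

$$a_k(p_i^k-p_i^m)\le\zeta_i(a_k)-\zeta_i(a_m)\le\frac12\int_{a_s}^{a_k}c_i\,\mathrm da.$$

The right side does not depend on $m$. Summing over $i$ and using Eq. (12) gives

$$W_k\le\Big(1-\frac{a_s}{a_k}\Big)\frac d{8\mu}<\frac d{8\mu}.$$

*Absence of excursions.* Let $d\le(2\mu+1)^2$. Whenever $p_i<1$, Eq. (12) gives $\delta_i\ge(1-\sqrt d)/(2\mu)\ge-1$. Thus $(a-|w_i|)_+$ cannot increase as $a$ decreases. A weight that reaches one stays there, so $E=0$.

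*Total depth.* Let $g(p)=\sqrt{\mu p(1+\mu p)}$ and $\psi(p)=1+2\mu p-2g(p)>0$. If $p_i<1$, then $|w_i|=ap_i$, so $\delta_i=v_i-p_i$ with $v_i=a\dot p_i$. By the arithmetic–geometric mean inequality,

$$\begin{aligned}\mu\delta_i^2-\delta_i&=\mu v_i^2+p_i(1+\mu p_i)-(1+2\mu p_i)v_i\\&\ge2g(p_i)|v_i|-(1+2\mu p_i)v_i=4g(p_i)(-v_i)_+-\psi(p_i)v_i.\end{aligned}$$

Features with $p_i=1$ have $\dot p_i=0$. Hence Eq. (7) yields

$$4\sum_ig(p_i)(-\dot p_i)_+\le\sum_i\psi(p_i)\dot p_i.$$

Integrate along the path. The right side contributes at most $d\int_0^1\psi$. An excursion of depth $x$ requires a descent from $1$ to $1-x$. Since $g$ is increasing, this descent contributes at least $4\int_{1-x}^1g\ge4x\int_0^1g$ to the left side. Descents for different excursions of one feature do not overlap. Consequently,

$$E\le d\,\frac{\int_0^1\psi}{4\int_0^1g}=d\,\frac{\int_0^\phi e^{-\xi/2}\sinh(\xi/2)\,\mathrm d\xi}{\int_0^\phi2\sinh^2(\xi/2)\,\mathrm d\xi}=\rho(\mu)d,$$

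where we substituted $\mu p=\sinh^2(\xi/4)$. ∎

## Appendix B. Proof of Theorem 2

**Proof.** We first show that $|\mathcal O|\le E$. Step 2 is an integer program with one variable in $[0,1]$ per excursion, where the variables of depth one are fixed to one. Giving each excursion its depth is a feasible fractional solution, since

$$\sum_{i:\,m_i^+\le m}(1-p_i^m)=d-m-n_m.$$

Each column of the constraint matrix has consecutive ones. Such matrices are totally unimodular, so the linear program has an integral optimum (Schrijver, 1986, Chapter 19). This proves $|\mathcal O|\le E$.

Next, $\mathcal H_m\subseteq\{i:m_i^+>m\}$, and the latter set has at least $\lceil n_m\rceil$ elements. So the loop in Step 3 can always be completed. The two parts of $\mathcal G_m$ are disjoint, which gives $|\mathcal G_m|\ge d-m$, and all its members have $p_i^m<1$. A feature with $p_i^m=0$ either has $m_i^-\ge m$ or is in an excursion of depth one, so it belongs to $\mathcal G_m$. There are at most $d-m$ such features. Thus Step 4 is possible, and $\mathcal S_m$ satisfies Eq. (6).

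Let $\eta=\max_m(\lceil n_m\rceil-n_m)<1$. We claim that

$$|\mathcal H_k|\le d-k+W_k+\eta. \tag{13}$$

By the definition of $W_k$,

$$\sum_i\max_{m\ge k}(1-p_i^m)=d-k+W_k,$$

and each feature with $m_i^-\ge k$ contributes one to this sum. If all members of $\mathcal H_k$ have $m_i^-\ge k$, the claim follows.

Otherwise, let $m\ge k$ be the smallest budget at which a feature with $m_i^-<k$ was added. It was added in the inner loop. Therefore $|\mathcal H_m|=\lceil n_m\rceil$, and $\mathcal H_m$ contains every feature with $m_i^+>m$ and $m_i^-\ge k$. By the choice of $m$, every member of $\mathcal H_k\setminus\mathcal H_m$ has $m_i^-\ge k$, and hence $m_i^+\le m$. These members contribute $|\mathcal H_k\setminus\mathcal H_m|$ to the sum, and the features with $m_i^+>m$ contribute at least $n_m$. This proves Eq. (13).

Every feature omitted at some budget $m\ge k$ lies in $\mathcal H_k$ or has an excursion in $\mathcal O$. Hence

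$$\Big|\mathcal S_k\setminus\bigcap_{m\ge k}\mathcal S_m\Big|\le k-(d-|\mathcal H_k|-|\mathcal O|)\le W_k+\eta+E.$$

If $E=0$, then $n_m=d-m$ for all $m$, and so $\eta=0$. Both bounds now follow from Theorem 1. ∎

## Appendix C. Proof of Lemma 2

**Proof.** For each nonzero $\gamma_j$, choose a rational $\theta_j$ strictly between $\max_{0\le l\le j}\gamma_j^\top\mathbf w_l$ and $\min_{l>j}\gamma_j^\top\mathbf w_l$. It is positive because $\mathbf w_0=\mathbf 0$. Take $\tau=1$. Choose $C\le1/2$ so that every $N_j=\theta_j/(2C)$ is an integer and $\gamma_j^\top\mathbf w_l<(1-C)\theta_j$ for $l\le j$. Put $N_j=0$ if $\gamma_j=\mathbf 0$.

For a large integer $M$, the dataset has three parts:

- (i) for each $i$, $M$ positive examples at each of the two points $\pm\sqrt{\mu/(2M)}\,\mathbf e_i$;
- (ii) $dM$ negative examples at $-\mathbf f_K/(dMC)$;
- (iii) for each nonzero $\gamma_j$, $N_j$ negative examples at $-2\gamma_j/\theta_j$.

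*The states are solutions.* Given $l$, define $b$ by

$$2dM(1-b)=C\Big(dM+\sum_{j\ge l}N_j\Big),$$

so that $b=1-C/2+O(1/M)$. Define $\alpha$ by the first formula in Eq. (3) with $\mathbf w=\mathbf w_l$. For large $M$, the examples in (i) are free. Their multipliers sum to $2dM(1-b)$, and they contribute $-\mu\mathbf w_l$ to $\mathbf u$. The examples in (ii) have multiplier $C$ and contribute $\mathbf f_K$.

In (iii), the argument of $\operatorname{clip}$ is $1+b-2\gamma_j^\top\mathbf w_l/\theta_j$. It exceeds $C$ when $l\le j$ and is negative when $l>j$. So the $j$th group contributes $\gamma_j$ or $\mathbf 0$, respectively. It follows that $\alpha^\top\mathbf y=0$ and

$$\mathbf u=-\mu\mathbf w_l+\mathbf f_K+\sum_{j\ge l}\gamma_j=\mathbf u_l.$$

Thus Eqs. (3)–(4) hold.

*The curvature is at least $\mu$.* Consider a solution at any real budget. Since $\mathbf w=\mathbf p\circ\mathbf u$, we have $\|\mathbf w\|^2\le\mathbf w^\top\mathbf u$. Each opposite pair of examples in (i) contributes a nonpositive amount to $\mathbf w^\top\mathbf u$, because $\operatorname{clip}$ is nondecreasing. Hence $\|\mathbf w\|\le\|\mathbf f_K\|+\sum_j\|\gamma_j\|$, independently of $M$.

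As $M\to\infty$, uniformly in the budget, the multipliers in (i) are therefore $\operatorname{clip}(1-b)+o(1)$, and those in (ii) are $\operatorname{clip}(1+b)+o(1)$. Dividing $\alpha^\top\mathbf y=0$ by $dM$ gives

$$2\operatorname{clip}(1-b)=\operatorname{clip}(1+b)+o(1).$$

For $b\le0$ the left side would be $2C$, which is impossible. So $b>0$, $\operatorname{clip}(1+b)=C$, and $\operatorname{clip}(1-b)=C/2+o(1)$. For large $M$, all examples in (i) are thus free at every budget. They have mean zero and scatter matrix $\mu\mathbf I$, which proves Eq. (5). ∎
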